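# The least-squares error of pivoted Gram–Schmidt orthogonalization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Given $N$ vectors in a real Hilbert space of dimension at least $N$, we compare the unnormalized Gram–Schmidt (GS) vectors with the least-squares (LS) orthogonal vectors. Both sets are measured by the sum of their squared distances from the given vectors. We show that under column pivoting the worst-case ratio of the two errors is $\sqrt{N/2}+O(N^{1/3})$. If each pivot is instead drawn with probability proportional to its squared residual norm, then the worst-case ratio of the expected GS error to the LS error is $(2+o(1))\ln N$. Nothing is assumed about the norms, rank or conditioning of the vectors.

The second result rests on a monotonicity property: a random pivot does not increase, in expectation, the squared distance of the remaining residuals from the LS vectors. We also show that sampling with any other fixed nonnegative power of the residual norms has an asymptotically larger worst-case ratio.

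*AMS classification:* 65F25; 15A23; 15A45; 68W20

*Keywords:* Orthogonalization; Least-squares; Column pivoting; Random pivoting; Quantum detection

## 1. Introduction

There are two natural ways to replace vectors $\{s_k, 1\le k\le N\}$ by mutually orthogonal vectors. The Gram–Schmidt (GS) method subtracts from each vector its projection onto those already processed. *Least-squares (LS) orthogonalization*, introduced by Eldar [6], chooses orthogonal vectors $h_k$, of unrestricted norms, that minimize

$$\sum_{k=1}^N\|s_k-h_k\|^2. \tag{1}$$

Eldar [7] showed that the minimum can be found by semidefinite programming. Part of the motivation given there is that GS depends on the order of the vectors and has no known optimality property.

In practice the order is chosen by a pivoting rule. *Column pivoting* [1] selects the vector with the largest residual. *Random pivoting* [3,4] selects a vector with probability proportional to its squared residual norm. We ask how much larger than the minimum of (1) the error of these two procedures can be.

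The closest results known to us compare unpivoted GS with the nearest *orthonormal* set. For unit vectors, Chandrasekaran and Ipsen [2] bound the loss in distance by a factor of order $\sqrt N$, which is of order $N$ after squaring. Sun [13] obtains a factor independent of $N$ when the Gram matrix is close to the identity. Analyses of pivoting, including the recent ones in [3,5,9,10], concern a different quantity, namely the low-rank approximation error after a given number of steps.

Here we determine the worst-case ratio of the GS error to the LS error for both rules, including the leading constants. It is

$$\sqrt{N/2}+O(N^{1/3})\quad\text{for column pivoting},$$

and, in expectation,

$$(2+o(1))\ln N\quad\text{for random pivoting}.$$

Thus pivoted GS is approximately optimal in the LS sense, uniformly over all vector sets, and randomizing the pivot reduces the loss from polynomial to logarithmic.

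Section 2 formulates the problem. The upper bounds for column and random pivoting are derived in Sections 3 and 4. In Section 5 we construct vector sets that attain them asymptotically, and treat other sampling exponents. Section 6 interprets the results in terms of quantum detection.

## 2. Pivoted orthogonalization

We write $(\cdot)^*$ for the adjoint, $\|\cdot\|_F$ for the Frobenius norm, and $\operatorname{off}(A)$ for the matrix $A$ with its diagonal set to zero. The harmonic numbers are $L_n=1+\frac12+\dots+\frac1n$, with $L_0=L_{-1}=0$. Constants in $O(\cdot)$ are absolute, and arithmetic is exact.

### 2.1. Pivoting rules

Let $s_1,\dots,s_N$, $N\ge2$, lie in a real Hilbert space of dimension at least $N$. Zero vectors affect neither error, so we assume there are none. For a set of indices $T$, let $P_T$ be the orthogonal projection onto the span of $\{s_k,k\in T\}$, and let $R_T=I-P_T$.

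The procedure starts from $T=\emptyset$. While some residual $r_k=R_Ts_k$ is nonzero, it selects an index $i$ with $r_i\ne0$, outputs $r_i$ in place of $s_i$, and adds $i$ to $T$. Vectors that are never selected are replaced by $0$. Let $a_k=\|s_k\|^2$, and let $p_k$ be the squared norm of the vector replacing $s_k$. The error (1) of the output is

$$E=\sum_{k=1}^N(a_k-p_k). \tag{2}$$

For $0\le\beta<\infty$, *rule $\beta$* selects $i$ with probability proportional to $\|r_i\|^{2\beta}$; see [3]. Random pivoting is rule $1$. *Rule $\infty$* is column pivoting, with ties broken arbitrarily.

Let $\widehat E$ be the minimum of (1). If $\widehat E=0$, then $E=0$ for every rule. We study

$$\rho_\beta(N)=\sup\frac{\mathbb E[E]}{\widehat E},$$

where $E$ is produced by rule $\beta$ and the supremum is over all sets of $N$ vectors with $\widehat E>0$.

### 2.2. Comparison with the LS vectors

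By [7, Sections 2 and 3.1], the LS vectors can be written as $h_k=b_ky_k$, where $b_k=\langle y_k,s_k\rangle\ge0$ and the $y_k$ form an orthonormal basis of an $N$-dimensional space containing all the $s_k$. We use coordinates in this basis. Define

$$e_k=s_k-h_k,\qquad d_k=b_k^2,\qquad x_k=s_k/\|s_k\|,\qquad \epsilon_k=\|e_k\|^2/a_k,$$

and $\epsilon(T)=\sum_{k\in T}\epsilon_k$. Since $e_k\perp y_k$,

$$d_k=(1-\epsilon_k)a_k,\qquad \langle x_k,y_k\rangle=\sqrt{1-\epsilon_k},\qquad \widehat E=\sum_ka_k\epsilon_k .$$

For $k\in T$ we have $\|P_Ty_k\|^2\ge1-\epsilon_k$, while $\sum_{k=1}^N\|P_Ty_k\|^2\le|T|$. Hence $\sum_{k\notin T}\|P_Ty_k\|^2\le\epsilon(T)$. Since $\|P_Tx_k\|\le\|P_Ty_k\|+\sqrt{\epsilon_k}$, it follows that

$$\sum_{k\in A\setminus T}\|P_Tx_k\|^2\le2\epsilon(A)\qquad\text{whenever }T\subseteq A. \tag{3}$$

## 3. Column pivoting

Under column pivoting the selected residuals have nonincreasing norms. We label the vectors in order of selection, with unselected vectors last, so that $p_1\ge\dots\ge p_N$. We also scale the vectors so that $\widehat E=1$.

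### 3.1. A first estimate

For $\delta>0$ let $T_\delta=\{k:p_k>\delta\}$ and $A_\delta=\{k:a_k>\delta\}$. Once $T_\delta$ has been selected, every squared residual is at most $\delta$. Thus $\|P_{T_\delta}x_k\|^2\ge1-\delta/a_k$, and (3) gives

$$\sum_{k:\ p_k\le\delta<a_k}(1-\delta/a_k)\le2\epsilon(A_\delta).$$

Integrating over $\delta$ and using $\int_0^\infty\epsilon(A_\delta)\,d\delta=1$, we obtain

$$\sum_k\frac{(a_k-p_k)^2}{a_k}\le4. \tag{4}$$

Let $K=\{k:p_k\ge a_k/2,\ p_k>N^{-2/3}\}$. By (4), the indices with $p_k<a_k/2$ contribute at most $8$ to (2). Every other index outside $K$ contributes at most $p_k\le N^{-2/3}$. Therefore

$$\sum_{k\notin K}(a_k-p_k)\le8+N^{1/3}. \tag{5}$$

### 3.2. Reduction to low rank

Put $\tau=\frac12N^{-1/6}$ and $c=(1-\tau)^{-2}\le4$. For $j\in K$ define

$$\zeta_j=2\|e_j\|^2+4\tau^{-2}\sum_{i<j}\langle e_i,y_j\rangle^2 .$$

Then $\sum_j\zeta_j\le2+4\tau^{-2}=O(N^{1/3})$.

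We claim that for every initial segment $T$ of the selected indices, $P_T$ is a sum $P'+P''$ of orthogonal projections with

$$\operatorname{rank}P''\le\lfloor c\,\epsilon(T)\rfloor,\qquad \|P's_j\|^2\le\zeta_j\quad(j\in K\setminus T). \tag{6}$$

Let $X$ and $Y$ have columns $x_i$ and $y_i$, $i\in T$. Let $P''$ project onto the left singular vectors of $X$ with singular values in $(0,\tau]$, and let $P'=P_T-P''$.

With $\Gamma=\operatorname{diag}(\sqrt{1-\epsilon_i})$ we have $\|X\Gamma-Y\|_F^2=\epsilon(T)$. Since $\Gamma$ is a contraction, $X\Gamma$ has at least $\operatorname{rank}P''$ singular values that do not exceed $\tau$. Each corresponding right singular vector $v$ satisfies $\|(X\Gamma-Y)v\|\ge1-\tau$. This proves the rank bound.

For $i\in T$ and $j\in K\setminus T$ we have $d_j\le a_j\le2p_j\le2p_i\le2a_i$. Consequently

$$\|P'h_j\|^2\le\tau^{-2}\sum_{i\in T}\langle x_i,h_j\rangle^2=\tau^{-2}\sum_{i\in T}\frac{d_j}{a_i}\langle e_i,y_j\rangle^2\le2\tau^{-2}\sum_{i<j}\langle e_i,y_j\rangle^2 .$$

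Since $s_j=h_j+e_j$, this completes the proof of (6).

The ranks in (6) are controlled by the function $m(\delta)=\lfloor c\,\epsilon(T_\delta)\rfloor$. It is nonincreasing and integer valued, and its integral is at most $c\sum_kp_k\epsilon_k\le c$. It is therefore a sum of indicator functions of intervals $(0,\delta_l)$ with $\sum_l\delta_l\le c$. Hence

$$\int_0^\infty m(\delta)\,d\delta\le c,\qquad \int_0^\infty\delta\,m(\delta)\,d\delta=\frac12\sum_l\delta_l^2\le\frac{c^2}2. \tag{7}$$

### 3.3. Blocks of pivots

If $j\in K$ and $c\,\epsilon(\{1,\dots,j-1\})<1$, then (6) gives $a_j-p_j\le\zeta_j$. These indices contribute $O(N^{1/3})$ in total. The other elements of $K$ lie in the interval of indices

$$\{j:\ p_j>N^{-2/3},\ c\,\epsilon(\{1,\dots,j-1\})\ge1\}.$$

Let $\ell=\lceil N^{1/3}\rceil$. Cut this interval after each index congruent to $t$ modulo $\ell$, where $t$ will be chosen later. This produces $\nu\le N/\ell+2$ blocks of at most $\ell$ indices each.

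For a block $J$, let $T$ be the set of all indices preceding it. Let $p_J^+$ and $p_J^-$ be the largest and smallest $p_j$ in $J$, and put

$$m_J=\lfloor c\,\epsilon(T)\rfloor,\qquad \Delta_J=\sum_{j\in J}\big(\|R_Ts_j\|^2-p_j\big).$$

For $\delta<p_J^+$ we have $1\le m_J\le m(\delta)$. The intervals $(p_J^-,p_J^+)$ are disjoint, so (7) gives

$$m_Jp_J^+\le c,\qquad \sqrt{m_J}\le2N^{1/3},\qquad \sum_Jm_J(p_J^+-p_J^-)\le c. \tag{8}$$

The pivoting rule gives

$$\Delta_J\le\sum_{j\in J}(p_J^+-p_j)=\int_{p_J^-}^{p_J^+}|J\setminus T_\delta|\,d\delta\le\ell\,(p_J^+-p_J^-). \tag{9}$$

Let $S,H,F$ have columns $s_j,h_j,e_j$, $j\in J\cap K$, and let $Z=P_TS$. By the Cauchy–Schwarz inequality, $\|P''Z\|_F^2\le\sqrt{m_J}\,\|Z^*Z\|_F$. Thus (6) yields

$$\sum_{j\in J\cap K}(a_j-p_j)\le\|Z\|_F^2+\Delta_J\le\sqrt{m_J}\,\|Z^*Z\|_F+\sum_{j\in J\cap K}\zeta_j+\Delta_J. \tag{10}$$

Summed over $J$, the last two terms are $O(N^{1/3})$. To bound the first, write

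$$Z^*Z=\operatorname{diag}(Z^*Z)+\operatorname{off}(S^*S)-\operatorname{off}(S^*R_TS).$$

We treat the three parts in turn, using $a_j\le2p_J^+$ for $j\in J\cap K$.

(i) The diagonal entries are $\|P_Ts_j\|^2\le a_j-p_j$, so

$$m_J\|\operatorname{diag}(Z^*Z)\|_F^2\le2c\sum_{j\in J}(a_j-p_j)^2/a_j .$$

By (4) and Cauchy–Schwarz, this part contributes $O(\sqrt\nu)=O(N^{1/3})$ to the sum of (10) over $J$.

(ii) Since $H^*H$ is diagonal, $\|\operatorname{off}(S^*S)\|_F\le2\|H^*F\|_F+\|F\|_F^2$. By (8),

$$\sqrt{m_J}\,\|\operatorname{off}(S^*S)\|_F\le2\sqrt{2c}\,\|F\|_F+2N^{1/3}\|F\|_F^2 .$$

The sum of $\|F\|_F^2$ over the blocks is at most $1$, so this part also contributes $O(N^{1/3})$.

(iii) The triangular GS factor of the vectors $R_Ts_j$, $j\in J$, is $D+U$, where $D=\operatorname{diag}(\sqrt{p_j})$, $U$ is strictly upper triangular and $\|U\|_F^2=\Delta_J$. The matrix $S^*R_TS$ is a principal submatrix of $(D+U)^*(D+U)$. Hence

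$$\|\operatorname{off}(S^*R_TS)\|_F\le\sqrt{2p_J^+\Delta_J}+\Delta_J\le\sqrt{2p_J^-\Delta_J}+3\ell(p_J^+-p_J^-),$$

where we used (9). By (8), the last term contributes $O(\ell)$.

Combining these estimates with (5) and applying Cauchy–Schwarz once more,

$$E\le\Big(2\nu\sum_Jm_Jp_J^-\Delta_J\Big)^{1/2}+O(N^{1/3}). \tag{11}$$

It remains to choose $t$. Let $f_t(\delta)\in\{0,\dots,\ell-1\}$ be the residue of $t-|T_\delta|$ modulo $\ell$. If $p_J^-<\delta<p_J^+$, then the index $|T_\delta|$ belongs to $J$, so $|J\setminus T_\delta|\le f_t(\delta)$. By (9),

$$\sum_Jm_Jp_J^-\Delta_J\le\int_0^\infty\delta\,m(\delta)f_t(\delta)\,d\delta .$$

The average of $f_t(\delta)$ over $t$ is $(\ell-1)/2$. By (7), some $t$ makes the right side at most $\ell c^2/4$. For this $t$, the first term in (11) is at most $c\sqrt{(N+2\ell)/2}$. Since $c=1+O(N^{-1/6})$, we have proved the following.

**Theorem 1** (Column pivoting). *For any $N$ vectors in a real Hilbert space of dimension at least $N$, GS with column pivoting satisfies*

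$$E\le\Big(\sqrt{N/2}+O(N^{1/3})\Big)\widehat E,$$

*however ties are broken.*

## 4. Random pivoting

### 4.1. Accumulated quantities

Under random pivoting, the set $T$ of selected indices is a Markov chain. For a given $T$, let $B$ be the $N\times N$ matrix with columns $r_k$. In this section $H$ is the diagonal matrix with $H_{kk}=b_k$ for $k\notin T$ and $H_{kk}=0$ for $k\in T$. Put

$$w_k=\|P_Ty_k\|^2,\qquad \pi_k=\|r_k\|^2/a_k,\qquad M_1=B^*(B-H),\qquad M_2=B(B-H)^*.$$

For functions $V$ and $f$ of $T$, define

$$\mathcal LV(T)=\sum_i\|r_i\|^2\big(V(T\cup\{i\})-V(T)\big),\qquad \mathcal I[f]=\mathbb E\sum_T\frac{f(T)}{\|B\|_F^2}.$$

The last sum runs over the nonterminal sets visited by the chain. If $T_{\rm end}$ is the terminal set, then telescoping gives

$$\mathcal I[\mathcal LV]=\mathbb E\,V(T_{\rm end})-V(\emptyset). \tag{12}$$

Selecting $i$ adds $r_ir_i^*/\|r_i\|^2$ to $P_T$. Hence $\mathcal L\|P_Tv\|^2=\|B^*v\|^2$ for every fixed $v$, which is the one-step identity underlying the analysis in [3]. Apply (12) to the indicator of $k\in T$, to $\|P_Ty_k\|^2$, and to $\sum_k\|P_Te_k\|^2$. The $k$th column of $M_1$ is $B^*e_k$ for $k\notin T$ and zero otherwise, so we obtain

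$$\mathcal I[\|r_k\|^2]\le1,\qquad \mathcal I[\|B^*y_k\|^2]\le1,\qquad \mathcal I[\|M_1\|_F^2]\le\widehat E. \tag{13}$$

### 4.2. A family of supermartingales

Let $g$ be a nondecreasing $\Lambda$-Lipschitz function on $[0,\infty)$ with $g(0)=0$, and define

$$V_g(T)=\sum_{k\notin T}\big(g(d_k)w_k+\Lambda\|R_Te_k\|^2\big).$$

We show that

$$\mathcal LV_g\le0. \tag{14}$$

By scaling we may take $\Lambda=1$. Let $G$ be the diagonal matrix with entries $g_k=g(H_{kk}^2)$.

When $i$ is selected, we first update every term of $V_g$ and then remove the $i$th term. The update changes the $k$th term by $(g_kB_{ki}^2-\langle r_i,e_k\rangle^2)/\|r_i\|^2$. After the update $s_i$ has zero residual. The removed term therefore equals $g_iw_i'+d_i(1-w_i')\ge g_i$, where $w_i'$ is the updated value of $w_i$. Summing over $i$ with weights $\|r_i\|^2$ gives

$$\mathcal LV_g\le\operatorname{Tr}\big(G(BB^*-B^*B)\big)-\|M_1\|_F^2 .$$

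In terms of a singular value decomposition $B=\sum_l\sigma_lu_lv_l^*$, this reads

$$\mathcal LV_g\le\sum_l\sigma_l^2\Big(\langle u_l,Gu_l\rangle-\langle v_l,Gv_l\rangle-\|\sigma_lv_l-Hu_l\|^2\Big). \tag{15}$$

For unit vectors $u,v$ and any $\sigma$, we have $\|\sigma v-Hu\|^2\ge\|Hu\|^2-\langle v,Hu\rangle^2$. It is therefore enough to prove that

$$\langle v,Hu\rangle^2\le\langle u,(H^2-G)u\rangle+\langle v,Gv\rangle . \tag{16}$$

Let $f_k=H_{kk}^2-g_k$. Both $f_k$ and $g_k$ are nonnegative, nondecreasing functions of $H_{kk}$. Thus

$$(f_k+g_j)(f_j+g_k)-H_{jj}^2H_{kk}^2=(f_k-f_j)(g_k-g_j)\ge0 .$$

Writing $u(k)$ and $v(k)$ for coordinates, the right side of (16) equals

$$\frac12\sum_{j,k}\Big((f_k+g_j)u(k)^2v(j)^2+(f_j+g_k)u(j)^2v(k)^2\Big).$$

By the arithmetic–geometric mean inequality this is at least $\big(\sum_kH_{kk}|u(k)v(k)|\big)^2$. This proves (16), and hence (14).

For $g(d)=d$ the function $V_g$ becomes $V=\sum_{k\notin T}\|r_k-h_k\|^2$, and (15) holds with equality. Its right side is then $-\sum_l\sigma_l^2\|\sigma_lu_l-Hv_l\|^2$, so

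$$\mathcal LV=-\|M_2\|_F^2 .$$

Since $V(\emptyset)=\widehat E$ and all residuals vanish at the end, (12) gives

$$\mathcal I[\|M_2\|_F^2]+\mathbb E\sum_{k\notin T_{\rm end}}d_k=\widehat E. \tag{17}$$

### 4.3. The main contribution

Selecting $k$ incurs the error $\|P_Ts_k\|^2$. An index that is never selected incurs $a_k=d_k+\|e_k\|^2$. By (17),

$$\mathbb E[E]\le\mathcal I\Big[\sum_{k\notin T}c_k\Big]+2\widehat E,\qquad c_k=\|r_k\|^2\|P_Ts_k\|^2=a_k^2\pi_k(1-\pi_k). \tag{18}$$

Fix $0<\eta\le1/2$. Call $k$ *good* if $\epsilon_k\le\eta$, and *bad* otherwise. A good index $k\notin T$ is *paired* if another good index $j\notin T$ has $d_j\ge(1-\eta)d_k$. Otherwise it is *isolated*. The leading term of the bound comes from the paired indices.

Let $\mathcal G_\delta$ be the set of good indices $k\notin T$ with $d_k>\delta$, and let $n_\delta=|\mathcal G_\delta|$. With $\Lambda=L_N$, define

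$$g_T(d)=\int_0^dL_{n_\delta-1}\,d\delta,\qquad W(T)=V_{g_T}(T).$$

Then $W\ge0$ and $W(\emptyset)=L_N\widehat E$.

If $n_\delta\ge2$, selecting an element of $\mathcal G_\delta$ lowers $L_{n_\delta-1}$ by $1/(n_\delta-1)$. No selection decreases any $w_k$, and $\|r_i\|^2\ge\delta\pi_i$ for $i\in\mathcal G_\delta$. Applying (14) with $g_T$ held fixed, and then accounting for the change in $g_T$, we obtain

$$-\mathcal LW\ge\int_{n_\delta\ge2}\frac{\delta}{n_\delta-1}\sum_{\substack{i,k\in\mathcal G_\delta\\ i\ne k}}\pi_iw_k\;d\delta. \tag{19}$$

We next relate $w_k$ to $\pi_k$. Write $y_k=\sqrt{1-\epsilon_k}\,x_k+z$, where $z\perp x_k$ and $\|z\|^2=\epsilon_k$. The component of $P_Tx_k$ orthogonal to $x_k$ has squared norm $\pi_k(1-\pi_k)$. Hence

$$\sqrt{w_k(1-\pi_k)}\ge|\langle y_k,P_Tx_k\rangle|\ge\sqrt{1-\epsilon_k}\,(1-\pi_k)-\sqrt{\epsilon_k\pi_k(1-\pi_k)} .$$

It follows that $(1-\epsilon_k)(1-\pi_k)\le(\sqrt{w_k}+\sqrt{\epsilon_k\pi_k})^2\le w_k/(1-\eta)+\epsilon_k\pi_k/\eta$. For good $k$ this implies

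$$(1-\eta)^2(1-\pi_k)\le w_k+\epsilon_k\pi_k/\eta . \tag{20}$$

Summing $(\pi_i-\pi_k)^2\ge0$ over the pairs in $\mathcal G_\delta$ gives $(n_\delta-1)\sum_k\pi_k(1-\pi_k)\le\sum_{i\ne k}\pi_i(1-\pi_k)$. Together with (20), this shows that for $n_\delta\ge2$,

$$(1-\eta)^2\sum_k\pi_k(1-\pi_k)\le\frac1{n_\delta-1}\sum_{i\ne k}\pi_iw_k+\frac1\eta\sum_k\epsilon_k\pi_k,$$

with all indices in $\mathcal G_\delta$.

Multiply by $2\delta$ and integrate over $\{\delta:n_\delta\ge2\}$. If $k$ is paired, then $k\in\mathcal G_\delta$ and $n_\delta\ge2$ for all $\delta<(1-\eta)^2a_k$. Using (19) and $d_k\le a_k$, we obtain

$$(1-\eta)^6\sum_{k\text{ paired}}c_k\le-2\mathcal LW+\frac1\eta\sum_k\|r_k\|^2\|e_k\|^2 .$$

By (12) and (13),

$$\mathcal I\Big[\sum_{k\text{ paired}}c_k\Big]\le\frac{2L_N+1/\eta}{(1-\eta)^6}\,\widehat E. \tag{21}$$

### 4.4. The remaining contributions

By (13), the bad indices contribute at most $\sum_{k\text{ bad}}a_k\le\widehat E/\eta$ to (18).

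Let $k$ be isolated. Since $B_{kk}^2=\langle R_Ty_k,r_k\rangle^2\le(1-w_k)\|r_k\|^2$, we have $\|r_k\|^2w_k\le\sum_{j\ne k}B_{jk}^2$. Consequently

$$c_k\le2d_k\sum_{j\ne k}B_{jk}^2+2\|r_k\|^2\|e_k\|^2 .$$

We distinguish two kinds of index $j\ne k$. If $H_{jj}^2\ge(1-\eta)d_k$, then $j$ must be bad, and $d_kB_{jk}^2\le2d_jB_{jk}^2$.

If $H_{jj}^2<(1-\eta)d_k$, we use the matrices

$$\Phi=M_1-M_1^*=HB-B^*H,\qquad \Psi=M_2^*-M_2=BH-HB^* .$$

Their entries satisfy $(d_k-H_{jj}^2)B_{jk}=b_k\Psi_{jk}-H_{jj}\Phi_{jk}$. Hence $d_kB_{jk}^2\le2\eta^{-2}(\Phi_{jk}^2+\Psi_{jk}^2)$.

Summing over $j$ and $k$,

$$\sum_{k\text{ isolated}}c_k\le4\sum_{j\text{ bad}}d_j\|B^*y_j\|^2+\frac{16}{\eta^2}\big(\|M_1\|_F^2+\|M_2\|_F^2\big)+2\sum_k\|r_k\|^2\|e_k\|^2 .$$

By (13) and (17), the isolated indices contribute at most $(4/\eta+32/\eta^2+2)\widehat E$. Substituting these bounds and (21) into (18) gives our second result.

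**Theorem 2** (Random pivoting). *For any $N$ vectors in a real Hilbert space of dimension at least $N$, and any $0<\eta\le1/2$, GS with random pivoting satisfies*

$$\mathbb E[E]\le\left(\frac{2L_N+1/\eta}{(1-\eta)^6}+\frac{32}{\eta^2}+\frac5\eta+4\right)\widehat E .$$

*In particular, for $N\ge2$ the choice $\eta=\frac12L_N^{-1/3}$ gives*

$$\mathbb E[E]\le\Big(2\ln N+O\big((\ln N)^{2/3}\big)\Big)\widehat E .$$

## 5. Examples of worst-case vector sets

Both leading constants are attained within one family. Let $f_1,\dots,f_N$ be the standard basis of $\mathbb R^N$, let $u$ be a unit vector with nonzero coordinates $u_k$, and let $t_k>0$. Define

$$s_k=\sqrt{t_k}\,(I-uu^*)f_k,\qquad \bar t=\sum_kt_ku_k^2 .$$

Comparison with the orthogonal vectors $\sqrt{t_k}f_k$ shows that $0<\widehat E\le\bar t$.

The Gram determinant of $\{s_k,k\in T\}$ is $\big(\prod_{k\in T}t_k\big)\sum_{j\notin T}u_j^2$. Hence, for $k\notin T$,

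$$\|r_k\|^2=t_k(1-\omega_k),\qquad \omega_k=\frac{u_k^2}{\sum_{j\notin T}u_j^2}. \tag{22}$$

Let $\omega_k^\circ$ be the value of $\omega_k$ when $k$ is selected, with $\omega_k^\circ=1$ for the single index left at the end. Then $E=\sum_kt_k\omega_k^\circ-\bar t$, so

$$\frac E{\widehat E}\ge\frac{\sum_kt_k\omega_k^\circ}{\max_kt_k}-1. \tag{23}$$

### 5.1. Column pivoting

As in Kahan's example [11], we force the order of the pivots by slowly decreasing scales. Take

$$t_k=\sqrt{2(N-k)+1},\qquad u_k^2=\frac1{t_k}\prod_{i<k}\Big(1-\frac1{t_i}\Big).$$

Since $t_N=1$, we have $\sum_{j\ge k}u_j^2=\prod_{i<k}(1-1/t_i)$. In particular, $u$ is a unit vector. Also $t_i-t_{i+1}=2/(t_i+t_{i+1})>1/t_i$.

Suppose that $1,\dots,k-1$ have been selected. By (22), $\|r_k\|^2=t_k-1$, whereas for $j>k$,

$$\|r_j\|^2=t_j-\prod_{i=k}^{j-1}\Big(1-\frac1{t_i}\Big)\le t_j-1+\sum_{i=k}^{j-1}\frac1{t_i}<t_k-1 .$$

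Column pivoting therefore follows the natural order, without ties, and $t_k\omega_k^\circ=1$ for every $k$. By (23),

$$\rho_\infty(N)\ge\frac N{\sqrt{2N-1}}-1\ge\sqrt{N/2}-1. \tag{24}$$

### 5.2. Random rules

Rule $\beta$ can be run in continuous time, by selecting each index with a nonzero residual at rate $\|r_k\|^{2\beta}$. Adjoining a vector orthogonal to all the others then leaves the distribution of $E$ unchanged, and does not increase $\widehat E$. Thus $\rho_\beta(N)$ is nondecreasing in $N$.

For $0\le\beta<1$, take two parallel vectors with squared norms $1$ and $\delta$. Then $\widehat E\le\delta$, while $E=1$ with probability at least $\delta^\beta/(1+\delta^\beta)$. Letting $\delta\to0$ shows that $\rho_\beta(N)=\infty$.

Now let $1\le\beta<\infty$. Fix $0<q<1$ and an integer $m\ge2$, and put

$$\lambda_l=q^l,\qquad \xi_0=0,\qquad \xi_l=q^{1-l}\ \ (l\ge1),$$

$$\gamma_1=0,\qquad \gamma_{l+1}=\gamma_l+(\lambda_l-\lambda_{l+1})\xi_l .$$

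Divide $N=mn$ indices into $m$ groups of size $n$. In group $l$, take $t_k=\lambda_l^{1/\beta}$ and the weight $n^{-\gamma_l}$. Let $u_k^2$ be proportional to these weights.

The functions $\phi_l(\xi)=1-\gamma_l-\lambda_l\xi$ satisfy

$$\phi_{l+1}(\xi)-\phi_l(\xi)=(\lambda_l-\lambda_{l+1})(\xi-\xi_l).$$

Hence $\phi_l$ is strictly the largest of them on $(\xi_{l-1},\xi_l)$.

To realize the process, give each index in group $l$ an independent Poisson clock of rate $\lambda_l$. Attach to each ring an independent mark, uniform in $[0,1]$. An unselected index $k$ is selected at a ring if the mark is smaller than $(1-\omega_k)^\beta$.

Let $n_l(\xi)$ be the number of unselected indices in group $l$ at time $\xi\ln n$. For fixed $\xi>0$, each of the following statements holds with probability tending to $1$ as $n\to\infty$.

(i) *If $\lambda_l\xi<1$, then $n_l(\xi)\ge\frac12n^{1-\lambda_l\xi}$.* Indeed, the number of clocks in the group that have not yet rung is binomial, with mean $n^{1-\lambda_l\xi}\to\infty$.

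(ii) *If $\lambda_l\xi<1$, then $n_l(\xi)\le n^{1-\lambda_l\xi}\ln n$.* Since $(1-\omega_k)^\beta\ge1-\beta\omega_k$, the total selection rate in the group is at least $\lambda_l(n_l-\beta)$. Thus $\mathbb E\,n_l(\xi)\le\beta+n^{1-\lambda_l\xi}$, and Markov's inequality applies.

(iii) *If $l<m$ and $\lambda_l\xi>1$, then $n_l(\xi)=0$.* At the point $1/\lambda_l=\xi_{l+1}$ we have $\phi_{l+1}>\phi_l=-\gamma_l$. Choose $\xi'\in(1/\lambda_l,\xi)$ with $\phi_{l+1}(\xi')>-\gamma_l$ and $\lambda_{l+1}\xi'<1$. On the event in (i) for group $l+1$ at $\xi'$, every unselected index in group $l$ satisfies

$$\omega_k\le\kappa_n:=2n^{-\gamma_l-\phi_{l+1}(\xi')}$$

up to time $\xi'\ln n$, and $\kappa_n\to0$. On that event, such an index survives only if none of its marks up to that time is below $(1-\kappa_n)^\beta$. The unconditional probability of this is $n^{-\lambda_l\xi'(1-\kappa_n)^\beta}=o(1/n)$. A union bound proves (iii).

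Fix $\xi\in(\xi_{l-1},\xi_l)$ with $l\le m$. Every group is covered by (ii) or (iii). By (i) and the maximality of $\phi_l(\xi)$, group $l$ carries a fraction $1-o(1)$ of the unselected weight, and each of its members has $\omega_k=o(1)$. Both statements hold in probability.

The sum $\sum_kt_k\omega_k^\circ$ accumulates at the rate

$$\sum_{k\notin T}t_k^{1+\beta}\omega_k(1-\omega_k)^\beta,$$

which at time $\xi\ln n$ is therefore at least $\lambda_l^{1+1/\beta}-o(1)$ in probability. Fatou's lemma, (23) and monotonicity in $N$ give

$$\liminf_{N\to\infty}\frac{\rho_\beta(N)}{\ln N}\ge\sum_{l=1}^m\lambda_l^{1+1/\beta}(\xi_l-\xi_{l-1})=q^{1+1/\beta}+q(1-q)\sum_{l=2}^mq^{l/\beta}.$$

As $m\to\infty$ and then $q\to1$, the right side tends to $1+\beta$.

These examples, together with Theorems 1 and 2, establish the final result.

**Theorem 3** (Worst-case ratios). *The worst-case ratios of the GS error to the LS error satisfy the following.*

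1. *For column pivoting, $\sqrt{N/2}-1\le\rho_\infty(N)\le\sqrt{N/2}+O(N^{1/3})$.*
2. *For random pivoting, $\rho_1(N)=(2+o(1))\ln N$.*
3. *For $0\le\beta<1$ and $N\ge2$, $\rho_\beta(N)=\infty$. For fixed $1<\beta<\infty$, $\rho_\beta(N)\ge(1+\beta-o(1))\ln N$.*

*In particular, $\beta=1$ is the only asymptotically optimal fixed exponent in $[0,\infty]$.*

We have not determined whether the lower bound for $1<\beta<\infty$ is sharp.

## 6. Connection with quantum detection

The proofs remain valid in a complex Hilbert space, with squares of inner products and matrix entries read as squared moduli.

Let $s_k=\sqrt{a_k}\,x_k$, where the $x_k$ are pure quantum states and the $a_k$ are their prior probabilities. An optimal measurement can be chosen with operators of rank at most one [8]. Hence, as in [7, Section 7.1], $\widehat E$ is the smallest probability of a detection error over all measurements. The normalized nonzero GS vectors define a projective measurement on the span of the states. It succeeds with probability $\sum_kp_k$, so its error probability is $E$.

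Detectors of GS type were used by Nussbaum and Szkoła [12] to bound error exponents for many copies. Theorems 1 and 2 give single-copy guarantees for every ensemble of $N$ pure states. The column-pivoted detector has error probability at most $(1+o(1))\sqrt{N/2}$ times the minimum. For the randomly pivoted detector, averaged over its pivots, the factor is $(2+o(1))\ln N$. By Theorem 3, neither leading constant can be lowered.
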